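# Tree dependent sampling by reordering

Claude

*Autonomous unpublished manuscript*

### A short proof for arbitrary trees and copulas

**Abstract.** Copula-based hierarchical risk aggregation combines risks along a tree, and a conditional independence assumption singles out one joint distribution for them. Derendinger (2015) proved that his modified reordering algorithm approximates this distribution for a tree with three discrete risks and sufficiently regular copulas. We give a short, elementary proof. We compute the mass function of the algorithm's output exactly and find that it obeys the same recursion as the target, with ranks and empirical frequencies in place of uniforms and probabilities. The argument needs no convergence theory for empirical copulas, and it applies unchanged to every finite tree and to arbitrary copulas.

## 1 Introduction

Which distribution does a risk simulation actually simulate? An insurer who only needs the total loss can live with a partial answer. An insurer who allocates capital to individual risks needs their joint distribution.

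Take three risks $X_{1,1},X_{1,2},X_2$. A hierarchical model joins the first two by a copula $C_1$, and then joins their sum $X_1$ to $X_2$ by a copula $C_\varnothing$. This fixes the distribution of the total, but in general not that of the pair $(X_{1,1},X_2)$. The whole distribution is fixed once we require $(X_{1,1},X_{1,2})$ to be conditionally independent of $X_2$ given $X_1$. It is then called *tree dependent*.

Arbenz, Hummel and Mainik [1] formalised the model for general trees and proposed to simulate it by reordering samples, following Iman and Conover [5]. Mainik [6] proved convergence results for the simulated sums. Côté and Genest [2] studied how to select the tree, and related rank-based schemes continue to be used in applications [8].

Derendinger [3] turned to the joint distribution. He introduced a modified reordering algorithm (MRA). His main result [3, Theorem 4.5] concerns the three-risk tree above, with discrete marginals and absolutely continuous copulas satisfying a regularity condition. It says that the MRA returns i.i.d. vectors which satisfy the conditional independence assumption and converge in distribution to the tree dependent vector, and that their empirical distribution function converges uniformly almost surely.

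His proof, the only one we know of, imports a convergence result from [1] and transfers it to the MRA in a separate theorem. It uses four auxiliary results and ends with an interchange of limits in integrals of conditional expectations. General trees are discussed in an appendix without a full proof.

We replace this chain by a comparison of two explicit formulas, (4.2) and (4.3) below. Conditional independence can be read off from the second, and Chebyshev's inequality shows that it tends to the first. The same lines cover all trees and all copulas.

Several ingredients come from earlier work. The observation that conditional independence arises because the reordering looks only at sums is Derendinger's. Product formulas like (4.2) are known for densities [2]. The first factor of (4.3) is an averaged form of the identity between reordering and plugging empirical margins into an empirical copula [1, Theorem 3.2]. Mainik [6] points out that such estimates are much easier to control on rectangles than on the sets needed for sums. With discrete marginals, we only ever need rectangles.

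**Organisation of the paper.** Section 2 recalls the model and Section 3 the algorithm. Section 4 contains the theorem and its proof. Section 5 concludes.

## 2 Hierarchical risk aggregation

### 2.1 The aggregation tree model

We use the terminology of [1, 3]. Let $\tau$ be a finite rooted tree with root $\varnothing$, leaves $\mathscr L$ and branching nodes $\mathscr B$. The children of $I\in\mathscr B$ are $(I,1),\dots,(I,N_I)$, and $\mathscr D(I)$ consists of $I$ and all nodes below it. An *aggregation tree model* assigns a distribution function $F_I$ to each leaf and a copula $C_I$ to each branching node. A copula is a joint distribution function with standard uniform margins, here of dimension $N_I$.

Given random variables $X_J$, $J\in\mathscr L$, let $\boldsymbol X_I$ be the vector of those with $J\in\mathscr D(I)$. Put $X_I=\sigma(\boldsymbol X_I)$, where $\sigma$ denotes the sum of the coordinates.

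**Definition 2.1.** The vector $\boldsymbol X_\varnothing$ is *tree dependent* if each leaf variable $X_J$ has distribution function $F_J$ and the following two conditions hold for every $I\in\mathscr B$. First, with $F_{I,i}$ the distribution function of $X_{I,i}$,

$$
P[X_{I,i}\le t_i\text{ for all }i]=C_I\big(F_{I,1}(t_1),\dots,F_{I,N_I}(t_{N_I})\big)\qquad(t\in\mathbb R^{N_I}).\tag{2.1}
$$

Second, the *conditional independence assumption* holds:

$$
(X_J)_{J\in\mathscr D(I)}\ \perp\ (X_J)_{J\notin\mathscr D(I)}\ \big|\ X_I .\tag{2.2}
$$

Every model has a tree dependent vector, and its distribution is unique [1, p. 125]. We use this only to name the limit.

### 2.2 Discrete marginals

From now on, each leaf distribution is concentrated on a countable set. The vector $\boldsymbol X_I$ then takes values in the product $E_I$ of these sets over the leaves in $\mathscr D(I)$, which is again countable. We write $p_I$ for the mass function of $\boldsymbol X_I$ under the tree dependent distribution.

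## 3 The modified reordering algorithm

The following is [3, Algorithm 4.2], written recursively.

**Algorithm 3.1 (MRA).** Fix $n\in\mathbb N$. At a leaf $I$, return $n$ independent draws from $F_I$. At a branching node $I$ with $d=N_I$ children, one *round* consists of three steps.

1. For each $i\le d$, run the algorithm at the child $(I,i)$. Call the result $Y_i^1,\dots,Y_i^n$ and put $S_i^j=\sigma(Y_i^j)$. Draw $U^1,\dots,U^n$ from $C_I$. All these runs and draws are independent.

2. Let $q_i(j)$ be the rank of $S_i^j$ among $S_i^1,\dots,S_i^n$, and let $r_i(j)$ be the rank of $U_i^j$ among $U_i^1,\dots,U_i^n$. Match equal ranks by setting
$$
\pi_i=q_i^{-1}\circ r_i,\qquad Z^j=\big(Y_1^{\pi_1(j)},\dots,Y_d^{\pi_d(j)}\big).
$$

3. List these vectors in the order of the first child's samples: $\widetilde Z^k=Z^{\pi_1^{-1}(k)}$.

Perform $n$ independent rounds. For $k=1,\dots,n$, return $\widetilde Z^k$ from the $k$-th round.

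The $U_i^j$ almost surely have no ties in $j$. Ties among the sums are broken uniformly at random: we attach independent uniform labels $W_i^j$ and rank the pairs $(S_i^j,W_i^j)$ lexicographically.

**Remark 3.2.** In [3] the ranks are treated as permutations, but no rule for ties is specified. Discrete marginals make a rule necessary, and the assertion that the outputs are identically distributed calls for a symmetric one.

To see this, let $n=2$, let the first child of the root be constant, let the second be a Bernoulli$(1/2)$ leaf, and break ties by index. Let $c$ be the probability that two independent draws from $C_\varnothing$ are concordant. The last coordinates of the two outputs then have means $(3-2c)/4$ and $(1+2c)/4$, which differ unless $c=1/2$.

## 4 Tree dependent sampling

### 4.1 The convergence result

**Theorem 4.1.** *Consider an aggregation tree model with discrete marginals, and let $F_\tau$ be the distribution function of its tree dependent vector.*

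*(a) For each $n$, the $n$ vectors returned by the MRA at the root are i.i.d., and each satisfies the conditional independence assumption (2.2).*

*(b) Their common mass function $p_\varnothing^n$ satisfies $\sum_x|p^n_\varnothing(x)-p_\varnothing(x)|\to0$. In particular, they converge in distribution to the tree dependent vector.*

*(c) Their empirical distribution function $F^n_\tau$ satisfies*
$$
\lim_{n\to\infty}\ \sup_x|F^n_\tau(x)-F_\tau(x)|=0\qquad P\text{-a.s.}\tag{4.1}
$$

In (c), the runs for different $n$ may depend on each other in any way. Taking $\tau=\{\varnothing,(1),(1,1),(1,2),(2)\}$ gives [3, Theorem 4.5], without its conditions on the copulas.

We use two textbook facts.

**Auxiliary result 1 (Scheffé [7]).** Let $p^n$ and $p$ be probability mass functions on a countable set, with $p^n(x)\to p(x)$ whenever $p(x)>0$. Then $\|p^n-p\|_1:=\sum_x|p^n(x)-p(x)|\to0$.

Indeed, this sum equals $2\sum_x(p(x)-p^n(x))^+$, which tends to $0$ by dominated convergence.

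**Auxiliary result 2 (Hoeffding [4]).** If $B$ is binomial with parameters $n$ and $\theta$, then $P[|B/n-\theta|\ge\varepsilon]\le2e^{-2n\varepsilon^2}$ for every $\varepsilon>0$.

### 4.2 Proof of Theorem 4.1

At a fixed branching node $I$, we abbreviate the child $(I,i)$ to $i$. A point of $E_I$ is written $x=(x_1,\dots,x_d)$ with $x_i\in E_i$, and $s_i=\sigma(x_i)$. Let $f_i$ and $F_i$ be the mass function and the distribution function of the tree dependent sum $X_i$. We set $0/0=0$.

**Step 1: the target.** With $U\sim C_I$, we have

$$
p_I(x)=P\big[F_i(s_i-)<U_i\le F_i(s_i)\text{ for all }i\big]\ \prod_{i=1}^d\frac{p_i(x_i)}{f_i(s_i)}.\tag{4.2}
$$

By (2.2), given its sum $X_i$, the vector $\boldsymbol X_i$ is independent of the vectors of its siblings. For a leaf this is trivial. So in $P[\boldsymbol X_1=x_1,\dots,\boldsymbol X_d=x_d]$ we may replace the events $\{\boldsymbol X_i=x_i\}$ by $\{X_i=s_i\}$ one at a time, each replacement producing a factor $p_i(x_i)/f_i(s_i)$.

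What remains is $P[X_i=s_i\text{ for all }i]$. By (2.1), $(X_i)_i$ is distributed as the vector of quantiles $(F_i^{-1}(U_i))_i$, so this probability is the first factor in (4.2).

**Step 2: the algorithm.** We show, by induction from the leaves, that the outputs at each node $I$ are i.i.d. At a leaf this is clear, and their mass function is $p_I^n=p_I$. At a branching node, we claim that their mass function is

$$
p^n_I(x)=P\big[A_i<R_i\le B_i\text{ for all }i\big]\ \prod_{i=1}^d\frac{p^n_i(x_i)}{f^n_i(s_i)}.\tag{4.3}
$$

Here $f_i^n$ is the mass function of $S_i^1$ and, within one round,

$$
R_i=\frac{r_i(1)}n,\qquad A_i=\frac{\#\{j:S_i^j<s_i\}}n,\qquad B_i=\frac{\#\{j:S_i^j\le s_i\}}n .
$$

The outputs come from different rounds, so they are independent. Within a round, the sequences $(Y_i^j,W_i^j)_{j\le n}$ for $i\le d$ and the sequence $(U^j)_{j\le n}$ are mutually independent, and each is i.i.d. Permuting any one of them therefore preserves the joint distribution.

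Permuting the first child's sequence by $\gamma$ turns $\widetilde Z^k$ into $\widetilde Z^{\gamma(k)}$. Permuting the copula sequence by $\gamma$ turns $Z^j$ into $Z^{\gamma(j)}$. Thus each of the lists $(\widetilde Z^k)_k$ and $(Z^j)_j$ has identically distributed entries. The two lists agree up to order, so counting the expected number of entries equal to $x$ gives $P[\widetilde Z^k=x]=P[Z^1=x]$ for every $k$.

To compute this probability, condition on all sums $S_i^j$, all labels and all copula samples. This fixes the indices $\pi_i(1)$. The $Y_i^j$ remain independent, and each has the distribution $p_i^n$ conditioned on its own sum. The conditional probability of $\{Z^1=x\}$ is therefore

$$
\prod_{i=1}^d\mathbf 1\big\{S_i^{\pi_i(1)}=s_i\big\}\,\frac{p_i^n(x_i)}{f_i^n(s_i)} .
$$

Now $S_i^{\pi_i(1)}$ is the $r_i(1)$-th smallest of $S_i^1,\dots,S_i^n$. It equals $s_i$ exactly when $A_i<R_i\le B_i$. Taking expectations proves (4.3).

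**Step 3: conditional independence.** For a node $J$, split $x\in E_\varnothing$ into the coordinates $y$ belonging to $\mathscr D(J)$ and the remaining coordinates $z$. By (4.3), the mass function at a node depends on a child's vector only through that child's mass function and that child's sum. Applying this along the path from the root to $J$ gives

$$
p_\varnothing^n(y,z)=p_J^n(y)\,h(\sigma(y),z)
$$

for some function $h$. Once $\sigma(y)$ is fixed, this is a function of $y$ times a function of $z$. Hence the two blocks are conditionally independent given $\sigma(y)$. The variables in $\mathscr D(J)$ are functions of $y$, and all others are functions of $(\sigma(y),z)$. This proves (2.2) and completes (a).

**Step 4: the limit.** We show $\|p_I^n-p_I\|_1\to0$ by induction from the leaves, where it is trivial. Assume it for the children of $I$, and fix $x$ with $p_I(x)>0$. Then every $f_i(s_i)$ is positive, so the product in (4.3) converges to the product in (4.2).

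The variables $nA_i$ and $nB_i$ are binomial. By the induction hypothesis, their success probabilities tend to $F_i(s_i-)$ and $F_i(s_i)$. Given $U^1$, the variable $nR_i-1$ is binomial with parameters $n-1$ and $U_i^1$. Chebyshev's inequality gives

$$
A_i-F_i(s_i-)\to0,\qquad B_i-F_i(s_i)\to0,\qquad R_i-U_i^1\to0\qquad\text{in probability.}
$$

Take $U=U^1$ in (4.2), and let $\delta>0$. When all these differences are smaller than $\delta$ in absolute value, the events in (4.2) and (4.3) agree unless some $U_i^1$ lies within $2\delta$ of $F_i(s_i-)$ or $F_i(s_i)$. Since each $U_i^1$ is uniform, this exception has probability at most $8d\delta$.

As $\delta$ is arbitrary, $p^n_I(x)\to p_I(x)$. Auxiliary result 1 completes the induction and proves (b).

**Step 5: the empirical distribution.** Let $\hat p^n(x)$ be the fraction of outputs at the root that equal $x$. By (a), $n\hat p^n(x)$ is binomial with parameters $n$ and $p_\varnothing^n(x)$. The bound in Auxiliary result 2 is summable in $n$, so the Borel–Cantelli lemma gives $\hat p^n(x)-p^n_\varnothing(x)\to0$ almost surely.

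By (b) and the countability of $E_\varnothing$, almost surely $\hat p^n(x)\to p_\varnothing(x)$ for all $x\in E_\varnothing$ simultaneously. On this event, Auxiliary result 1 yields

$$
\sup_x|F_\tau^n(x)-F_\tau(x)|\le\|\hat p^n-p_\varnothing\|_1\to0 .
$$

This proves (c). $\square$

**Remark 4.2.** Step 5 applies at every node, and taking sums of coordinates cannot increase the distance $\|\cdot\|_1$. So at every branching node, the empirical distribution functions of the children's sums and of their total also converge uniformly almost surely. This is the intermediate result [3, Theorem 4.4], which is now a consequence of the proof instead of an input to it.

## 5 Conclusion

For discrete marginals, the MRA and the tree dependent distribution are built in the same way. At each node, one chooses the children's sums and then fills in each child independently given its sum. They differ in the probability that decides the sums, where the MRA uses ranks and empirical frequencies, and the law of large numbers removes this difference.

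This proves Derendinger's theorem, removes its assumptions on the copulas, and establishes the extension to general trees anticipated in the appendix of [3]. The argument does use discreteness, and it makes no claim about continuous marginals or about the unmodified algorithm of [1].
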